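# Exact Convergence Rates of Natural Evolution Strategies with Finite Populations and Comparable Learning Rates on the High-Dimensional Ellipsoid Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The flow of information-geometric optimization (IGO) cannot tell how population size, learning rates, and parameterization affect a natural evolution strategy (NES). This paper calculates their effect on the convergence rate. A rank-based NES with full covariance matrix and without evolution paths is considered on positive definite quadratic functions. The dimension $N$ tends to infinity first, and a normalized time afterwards. The population size $\lambda$ may be fixed or grow up to $N^{3/2-\varepsilon_0}$. The learning rates of mean, step size, and shape are fixed multiples of an explicit critical rate $\eta_c\approx\lambda N^{-3/2}$. The initial Mahalanobis distance to the optimizer and the initial condition number relative to the Hessian are of order one.

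If the shape learning rate $\eta$ is below $\eta_c$, the convergence exponent of the mean is the smaller of two numbers. One is elementary and depends on the parameterization. The other is given by the first zero of a Gauss hypergeometric function. If $\eta>\eta_c$, a fraction $1-(\eta_c/\eta)^{2/3}$ of the search directions is lost and the mean stays away from the optimizer. With a single learning rate in this regime, the time constant always exceeds $0.72N^2$ function evaluations.

**Keywords:** Convergence Rate, Evolution Strategies, Finite Populations, Information Geometry, Learning Rates, Free Probability

## 1 Introduction

Natural evolution strategies (Wierstra et al., 2008; Glasmachers et al., 2010) and the rank-$\mu$ update of the CMA-ES (Hansen et al., 2003) move a Gaussian search distribution along a sampled natural gradient (Akimoto et al., 2012). An infinite population and a vanishing learning rate turn them into the IGO flow (Ollivier et al., 2017). Beyer (2014) solved this flow asymptotically on the ellipsoid model, assuming normally distributed fitness values. The covariance matrix becomes proportional to the inverse Hessian, and the time constant is of order $\sqrt N$.

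Beyer also named what this model leaves out. It has no population size, so it cannot tell how large a learning rate may be. It is invariant under reparameterization, while implementations are not. He left open the dynamics with different learning rates for mean and covariance matrix, and the significance of the square root law for real algorithms.

Work on real algorithms has mainly established *that* they converge. Schaul (2012) treated NES on the sphere, and Akimoto (2012) a natural gradient algorithm with tailored weights. Markov chain methods prove linear convergence of step-size adaptive strategies (Toure et al., 2023; Gissler, 2026) and of the CMA-ES on ellipsoids (Gissler, 2024). There the rate is an expectation over a stationary distribution that is not known explicitly. Kimura and Akimoto (2026) treat finite learning rates with an infinite population, under an assumption on the conditioning of the covariance matrix. Explicit rates are the subject of progress rate theory (Beyer, 2001; Arnold, 2006; Beyer and Melkozerov, 2014), which takes $N\to\infty$ but keeps the shape of the mutation distribution fixed.

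The goal of this paper is an explicit rate for a strategy that learns its full covariance matrix from finite samples. The difficulty is that this matrix never settles. Its eigenvectors keep turning on the same time scale on which the mean moves, so the rate cannot be read off from its eigenvalues. It will be shown that the joint motion of mean and covariance matrix can nevertheless be solved.

The results hold for $N\to\infty$ followed by a long-time limit. They require learning rates comparable to a critical value $\eta_c$, populations up to $N^{3/2-\varepsilon_0}$, and an initial state of bounded distance and conditioning (Sect. 2.2). Theorem 2 gives the rate below $\eta_c$ in closed form, for all ratios of the three learning rates and all smooth parameterizations of the update. Theorem 3 shows that linear convergence fails from $\eta_c$ on, and counts the directions that are lost.

Several ideas are borrowed. Passing to the inverse covariance matrix is Beyer's linearization of the flow. With a constant source term, the noisy version of this linear equation is a matrix Kesten recursion, whose inverse Wishart equilibrium is due to Rider and Valkó (2016) and Gautié et al. (2021). Here the source depends on the state, which is handled by a contraction argument in the manner of Birkhoff (1957). The equation for the mean is a relative of the eigenvector flow of Bourgade and Yau (2017).

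Section 2 fixes the strategy and the regime, and Sect. 3 derives the limit equations. Section 4 solves them for the covariance matrix and Sect. 5 for the mean. Section 6 concludes.

## 2 Sampled Natural Gradients in a Nutshell

### 2.1 The Strategy

The function to be minimized is $f(\boldsymbol x)=(\boldsymbol x-\hat{\boldsymbol x})^{\mathrm T}\mathbf Q(\boldsymbol x-\hat{\boldsymbol x})$ on $\mathbb R^N$, with $\mathbf Q$ positive definite. The state consists of a mean $\boldsymbol m$ and a covariance matrix $\mathbf C=\mathbf A\mathbf A^{\mathrm T}$. In each generation, independent vectors $\boldsymbol\xi_1,\dots,\boldsymbol\xi_\lambda\sim\mathcal N(\mathbf 0,\mathbf I)$ produce the offspring $\boldsymbol m+\mathbf A\boldsymbol\xi_l$. Offspring $l$ receives the weight $W_l=w_i$ if it is the $i$th best. With

$$\boldsymbol d=\sum_lW_l\boldsymbol\xi_l,\qquad \mathbf G=\sum_lW_l(\boldsymbol\xi_l\boldsymbol\xi_l^{\mathrm T}-\mathbf I),\tag{1}$$

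the next state is

$$\boldsymbol m^+=\boldsymbol m+r\eta\,\mathbf A\boldsymbol d,\qquad \mathbf C^+=\mathrm e^{(q-1)\eta\operatorname{Tr}\mathbf G/N}\,\mathbf A\,\Lambda(\eta\mathbf G)\,\mathbf A^{\mathrm T}.\tag{2}$$

Thus mean, step size, and shape have the learning rates $r\eta$, $q\eta$, and $\eta$. The plain natural gradient step has $r=q=1$.

The function $\Lambda$ encodes the parameterization. It is smooth near $0$, with $\Lambda(x)=1+x+\alpha x^2+O(x^3)$.

| Update | $\Lambda(x)$ | $\alpha$ |
|---|---|---|
| additive in $\mathbf C$ (rank-$\mu$ CMA-ES) | $1+x$ | $0$ |
| additive in $\mathbf A$ | $(1+x/2)^2$ | $1/4$ |
| exponential (xNES) | $\mathrm e^x$ | $1/2$ |
| additive in $\mathbf C^{-1}$ | $1/(1-x)$ | $1$ |

### 2.2 The High-Dimensional Regime

Let $Z_{i:\lambda}$ be the order statistics of $\lambda$ standard normal variates, and put

$$c_w=-\sum_iw_i\,\mathrm E[Z_{i:\lambda}],\qquad s=\sum_iw_i^2.\tag{3}$$

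The Cauchy–Schwarz inequality gives $c_w^2\le\lambda s$. Per generation, selection changes $\ln\mathbf C$ by an amount of order $\eta c_w/\sqrt N$, and sampling adds noise of variance $\eta^2sN$. This suggests the definitions

$$\eta_c=\frac{2c_w}{sN^{3/2}},\qquad \eta_*=\frac\eta{\eta_c},\qquad h=\eta^2sN=\frac{4\eta_*^2c_w^2}{sN^2}.\tag{4}$$

Generation $t$ corresponds to the normalized time $v=ht$. The following assumptions hold throughout, as $N\to\infty$.

* **(A1)** $2\le\lambda\le N^{3/2-\varepsilon_0}$ for some $\varepsilon_0>0$, $\ \lambda\max_i|w_i|\le N^{o(1)}$, and $c_w\ge N^{-o(1)}$.
* **(A2)** $\eta_*>0$, $r>0$, $q$, and $\Lambda$ do not depend on $N$.
* **(A3)** After scaling $f$, the value $f(\boldsymbol m_0)$ and the eigenvalues of $\mathbf Q\mathbf C_0$ lie in a fixed interval $[1/K,K]$. The empirical distribution of these eigenvalues converges.

Assumption (A1) admits every fixed weight vector with $c_w>0$. For growing $\lambda$ it admits truncation selection with a fixed ratio, the logarithmic weights of the CMA-ES, and the optimal weights $w_i=-\mathrm E[Z_{i:\lambda}]/\lambda$ of Arnold (2006).

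We write $\operatorname{Lim}X_t=x$ for the following double limit. For each $\delta>0$ and each sufficiently large fixed $v$, the probability of $|X_{\lfloor v/h\rfloor}-x|>\delta$ tends to zero as $N\to\infty$.

## 3 On the Dynamics of NES with Sampling Noise

### 3.1 What Happens in One Generation

The law of (2) is affine invariant and does not depend on the choice of $\mathbf A$. We therefore take $\mathbf Q=\mathbf I$ and $\mathbf A=\mathbf C^{1/2}$, and write $\boldsymbol z=\boldsymbol m-\hat{\boldsymbol x}$ and $\langle\mathbf X\rangle=\operatorname{Tr}\mathbf X/N$. Split $\mathbf C=n\mathbf B$ with a scalar $n$, where $n_0=1$ and

$$\begin{aligned}\mathbf B^+&=\mathrm e^{(1-\alpha)h}\,\mathbf B^{1/2}\Lambda(\eta\mathbf G)\mathbf B^{1/2},\\ \ln n^+&=\ln n-(1-\alpha)h+(q-1)\eta\langle\mathbf G\rangle,\\ \boldsymbol z^+&=\boldsymbol z+r\eta\sqrt n\,\mathbf B^{1/2}\boldsymbol d.\end{aligned}\tag{5}$$

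Put $\mathbf D=\mathbf B^{-1}$ and $\boldsymbol u=\mathbf C^{-1/2}\boldsymbol z$. The offspring are ranked by $F=(\boldsymbol u+\boldsymbol\xi)^{\mathrm T}\mathbf B(\boldsymbol u+\boldsymbol\xi)$. The strength of selection will be

$$k=\frac{\beta}{\sqrt{\langle\mathbf B^2\rangle}},\qquad\beta=\frac1{\sqrt2\,\eta_*}.\tag{6}$$

Fix a small $\varepsilon>0$. A state is called *good* if $\|\mathbf B\|$, $\|\mathbf D\|$, $n$, $1/n$, and $|\boldsymbol z|^2$ are at most $N^\varepsilon$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le N^{c\varepsilon}b$ for large $N$, uniformly over good states, with $c$ independent of $\varepsilon$. The small parameter is

$$\theta=(\lambda+N)N^{-3/2},$$

which decays like a power of $N$. From (A1) and (4) one gets $|w_i|\prec1/\lambda$, $\ \eta\prec\lambda N^{-3/2}$, $\ \eta\prec h\sqrt N$, $\ \eta^2\prec h\lambda/N$, and $h\prec\theta$.

Mean and covariance matrix can be treated together. Let $\tilde{\boldsymbol\xi}=(\boldsymbol\xi,1)\in\mathbb R^{N+1}$ and $\mathbf Y=\tilde{\boldsymbol\xi}\tilde{\boldsymbol\xi}^{\mathrm T}-\mathbf I$, and put

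$$\tilde{\mathbf G}=\sum_lW_l\mathbf Y_l=\begin{pmatrix}\mathbf G&\boldsymbol d\\\boldsymbol d^{\mathrm T}&0\end{pmatrix},\qquad\tilde{\mathbf B}=\begin{pmatrix}\mathbf B&\mathbf B\boldsymbol u\\\boldsymbol u^{\mathrm T}\mathbf B&0\end{pmatrix}.$$

Except with probability $\mathrm e^{-N/2}$, the matrix with columns $\boldsymbol\xi_l$ has norm at most $2(\sqrt N+\sqrt\lambda)$, and then $\|\eta\tilde{\mathbf G}\|\prec\theta$. Only polynomially many generations are considered. Hence $\Lambda$ may be changed away from $0$ so that it lies between two positive constants. The exceptional event then contributes less than any power of $N$ to the expectations below, and it will not be mentioned again.

Let $\bar F=\mathrm E[F]$ and $\sigma^2=\operatorname{Var}[F]=2\operatorname{Tr}\mathbf B^2+4|\mathbf B\boldsymbol u|^2$. Appendix A shows that the regression of $\mathbf Y$ on $F$ is almost linear:

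$$\mathbf M(F):=\mathrm E[\mathbf Y\mid F]=\frac{2(F-\bar F)}{\sigma^2}\tilde{\mathbf B}+\mathbf R(F),\qquad\mathrm E\|\mathbf R(F)\|\prec\frac1N.\tag{7}$$

In particular, $\mathrm E\|\mathbf M(F)\|\prec N^{-1/2}$.

**Lemma 1 (Moments of the sampled natural gradient).** *In a good state, for fixed unit vectors $\boldsymbol a,\boldsymbol a'$ and a fixed matrix $\mathbf X$ with $\|\mathbf X\|\le1$,*

$$\|\eta\,\mathrm E[\tilde{\mathbf G}]+hk\tilde{\mathbf B}\|\prec h\theta,\tag{8a}$$

$$\|\eta^2\mathrm E[\tilde{\mathbf G}\mathbf X\tilde{\mathbf G}]-h\langle\mathbf X\rangle\mathbf I\|\prec h\theta,\tag{8b}$$

$$\eta^2\mathrm E[(\boldsymbol a^{\mathrm T}\tilde{\mathbf G}\boldsymbol a')^2]\prec h\theta.\tag{8c}$$

*Proof.* Given $F_1,\dots,F_\lambda$, the weights are constants and the $\mathbf Y_l$ are independent. By (7),

$$\mathrm E[\tilde{\mathbf G}]=\frac2{\sigma^2}\sum_iw_i\mathrm E[F_{i:\lambda}-\bar F]\,\tilde{\mathbf B}+O_\prec(1/N).$$

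In an eigenbasis of $\mathbf B$, the variable $(F-\bar F)/\sigma$ is a sum of independent terms. By the $L^1$ Berry–Esseen theorem, its Wasserstein distance from $\mathcal N(0,1)$ is at most a constant times the sum of their third absolute moments (Chen et al., 2011). This sum is $\prec N^{-1/2}$. The monotone coupling preserves ranks, so

$$\sum_iw_i\mathrm E[F_{i:\lambda}-\bar F]=-\sigma\big(c_w+O_\prec(N^{-1/2})\big).$$

Since $\sigma^2=2N\langle\mathbf B^2\rangle(1+O_\prec(1/N))$ and $\eta/N\prec h\theta$, (8a) follows from (4) and (6).

In (8b) and (8c), the terms with $l\ne l'$ contribute at most $(\lambda\max|w_i|)^2(\mathrm E\|\mathbf M\|)^2\prec1/N$ to the expectation. For $l=l'$, use that $\boldsymbol a^{\mathrm T}\mathbf Y\mathbf X\mathbf Y\boldsymbol a'$ equals $\operatorname{Tr}\mathbf X\,(\boldsymbol a^{\mathrm T}\boldsymbol a'+\boldsymbol a^{\mathrm T}\mathbf Y\boldsymbol a')$ plus a variable of $L^2$ norm $O(\sqrt N)$. The diagonal terms of (8b) therefore sum to $s\operatorname{Tr}\mathbf X\,\mathbf I+O_\prec(\sqrt N/\lambda)$. Those of (8c) are $\prec1/\lambda$. Multiplying by $\eta^2\prec h\lambda/N$ completes the proof. □

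### 3.2 Derivation of the Limit Equations

The state is described by two measures on $(0,\infty)$:

$$\nu(\varphi)=\langle\varphi(\mathbf D)\rangle,\qquad\rho(\varphi)=\boldsymbol z^{\mathrm T}\varphi(\mathbf D)\boldsymbol z.$$

The total mass of $\rho$ is $f(\boldsymbol m)$. With the divided difference $\varphi[x,x,x']=\big(\varphi(x')-\varphi(x)-(x'-x)\varphi'(x)\big)/(x'-x)^2$, define

$$L_r\varphi(x)=k\varphi'(x)-\frac{2rk}x\varphi(x)+x\int\varphi[x,x,x']\,x'\,\nu(\mathrm dx').\tag{9}$$

For integers $j\ge0$ this reads

$$L_rx^j=(j-2r)kx^{j-1}+\sum_{i=1}^{j-1}(j-i)\,\nu(x^i)\,x^{j-i},\tag{10a}$$

$$L_rx^{-j}=-(j+2r)kx^{-j-1}+\sum_{i=0}^{j-1}(j-i)\,\nu(x^{-i})\,x^{i-j}.\tag{10b}$$

We claim that in a good state, for $\varphi=x^{\pm j}$,

$$\mathrm E[\rho^+(\varphi)-\rho(\varphi)]=h\big(\rho(L_r\varphi)+r^2n\,\nu(\varphi/x)\big)+O_\prec(h\theta),\qquad\mathrm E\big[(\rho^+(\varphi)-\rho(\varphi))^2\big]\prec h\theta.\tag{11}$$

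Here the constant $c$ in $\prec$ may depend on $j$. To see this, expand $\Lambda^{\mp1}$ in (5):

$$\begin{aligned}\mathbf D^+&=\mathbf D+\mathbf D^{1/2}\big[-\eta\mathbf G+(1-\alpha)(\eta^2\mathbf G^2-h\mathbf I)+\dots\big]\mathbf D^{1/2},\\ \mathbf B^+&=\mathbf B+\mathbf B^{1/2}\big[\eta\mathbf G+\alpha\eta^2\mathbf G^2+(1-\alpha)h\mathbf I+\dots\big]\mathbf B^{1/2}.\end{aligned}$$

The dots stand for $\eta^3\mathbf G^3$ times a bounded function of $\eta\mathbf G$, and for terms of norm $\prec h\theta$. Now multiply out $(\boldsymbol z^+)^{\mathrm T}(\mathbf D^+)^j\boldsymbol z^+$ and apply Lemma 1. Up to $O_\prec(h\theta)$, the expectations are as follows.

* The expected increment of $\mathbf D$ is $hk\mathbf I$. It contributes $hjk\rho(x^{j-1})$.
* Two increments of $\mathbf D$ enclosing $\mathbf D^{i-1}$ contribute $h\nu(x^i)\rho(x^{j-i})$. There are $j-i$ such terms.
* One increment of $\boldsymbol z$ contributes $-2rhk\rho(x^{j-1})$ in total, and two contribute $hr^2n\nu(x^{j-1})$.
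* Products of one increment of $\boldsymbol z$ and one of $\mathbf D$ contribute nothing, by the off-diagonal block of (8b).
* A term with at least three factors $\eta\tilde{\mathbf G}$ is $\prec\theta\eta^2|\tilde{\mathbf G}\boldsymbol a||\tilde{\mathbf G}\boldsymbol a'|$ for fixed unit vectors $\boldsymbol a,\boldsymbol a'$. Its expectation is $\prec h\theta$ by (8b).

This gives (10a). The same calculation with $\mathbf B^+$, whose expected increment is $h(\mathbf B-k\mathbf B^2)$, gives (10b). For the second moment, the linear terms are covered by (8c). Every other term is $\prec\theta$ pointwise and $\prec h$ in absolute mean. This proves (11).

Taking $r=0$ and averaging $\boldsymbol z$ over an orthonormal basis gives the same statement for $\nu$, with drift $h\nu(L_0\varphi)$. By (8a) and (8c), the increment of $\ln n$ has mean $-h\big(1-\alpha+(q-1)k\langle\mathbf B\rangle\big)+O_\prec(h\theta)$ and second moment $\prec h\theta$.

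**Theorem 1 (Limit equations).** *Assume (A1)–(A3). The processes $v\mapsto(\nu,\rho,n)_{\lfloor v/h\rfloor}$ are tight with respect to locally uniform convergence of $\ln n$ and of all integer moments. Every limit is continuous and satisfies, for all Laurent polynomials $\varphi$,*

$$\frac{\mathrm d}{\mathrm dv}\nu_v(\varphi)=\nu_v(L_0\varphi),\qquad k=\beta\,\nu_v(x^{-2})^{-1/2},\tag{12a}$$

$$\frac{\mathrm d}{\mathrm dv}\rho_v(\varphi)=\rho_v(L_r\varphi)+r^2n\,\nu_v(\varphi/x),\tag{12b}$$

$$\frac{\mathrm d}{\mathrm dv}\ln n=-(1-\alpha)-(q-1)k\,\nu_v(1/x).\tag{12c}$$

*Proof.* Fix a finite range of $v$, and stop the process at the first state that is not good.

For $j\ge1$, the Araki–Lieb–Thirring inequality (Araki, 1990) states $\operatorname{Tr}(\mathbf X^{1/2}\mathbf X'\mathbf X^{1/2})^j\le\operatorname{Tr}(\mathbf X^j\mathbf X'^j)$ for positive definite matrices. Moreover, $\Lambda(x)^{\pm j}\le1\pm jx+c_jx^2$ for all $x$. For small $\varepsilon$, Lemma 1 therefore gives

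$$\mathrm E\langle(\mathbf B^+)^j\rangle\le(1+c_j'h)\langle\mathbf B^j\rangle,\qquad\mathrm E\langle(\mathbf D^+)^j\rangle\le(1+c_j'h)\langle\mathbf D^j\rangle+2jhk\langle\mathbf D^{j-1}\rangle.$$

Jensen's inequality gives $k\langle\mathbf D^{j-1}\rangle\le\beta\langle\mathbf D^j\rangle$. Thus the stopped processes $\mathrm e^{-c_j''ht}\langle\mathbf B_t^{\pm j}\rangle$ are supermartingales, and their suprema are bounded in probability. Choosing $j>2/\varepsilon$ shows that, with probability tending to one, $\|\mathbf B\|$ and $\|\mathbf D\|$ are at most $N^{2/j}<N^\varepsilon$ up to and including the stopping time.

By (11) and Doob's inequality, the martingale parts and the accumulated errors of $\ln n$ and $\rho(1)$ tend to zero. The drift of $\ln n$ is bounded because $k\langle\mathbf B\rangle\le\beta$. The drift of $\rho(1)=|\boldsymbol z|^2$ is at most $r^2n\langle\mathbf B\rangle$. So these quantities do not trigger the stopping either. Hence, for every small $\varepsilon$, all states are good with probability tending to one.

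For a given moment, choose $\varepsilon$ so small that $N^{c\varepsilon}\theta\to0$ in (11). Its martingale part and accumulated error then vanish as well. By (10), $L_rx^{\pm j}\le c(1+x^{\pm j})$ with $c$ bounded in probability, so Gronwall's lemma bounds all moments of $\rho$. All drifts are therefore bounded in probability. This gives tightness, and (12) follows by passing to the limit. □

It remains to analyze (12). All estimates below are uniform over the possible limits, so they translate into statements about $\operatorname{Lim}$.

## 4 On the Time Evolution of the Covariance Matrix

### 4.1 A Linear Representation

Let $X_v$ be a free Brownian motion in a von Neumann algebra with a faithful normal trace $\tau$. Initial values are taken from a commutative subalgebra that is free from $X$. We use the free Itô calculus of Biane and Speicher (1998), with the rule $\mathrm dX\,T\,\mathrm dX=\tau(T)\,\mathrm dv$.

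Let $Y_v$ solve $\mathrm dY=-\frac12\mathrm dX\,Y-\frac18Y\mathrm dv$ with $Y_0=1$. Its inverse solves $\mathrm dY^{-1}=\frac12Y^{-1}\mathrm dX+\frac38Y^{-1}\mathrm dv$. The operators $Y_{v,v'}=Y_vY_{v'}^{-1}$ and their inverses are bounded in norm, uniformly for $0\le v-v'\le1$. For a continuous $k>0$ and a positive invertible $D_0$, put

$$D_v=Y_vD_0Y_v^*+\int_0^vk(v')\,Y_{v,v'}Y_{v,v'}^*\,\mathrm dv'.\tag{13}$$

Then $\mathrm dD=-\frac12(\mathrm dX\,D+D\,\mathrm dX)+\frac14(\tau(D)-D)\,\mathrm dv+k\,\mathrm dv$, and Itô's formula gives

$$\frac{\mathrm d}{\mathrm dv}\tau(D^j)=jk\,\tau(D^{j-1})+\frac j2\sum_{i=1}^{j-1}\tau(D^i)\tau(D^{j-i}).$$

This is (12a) for $\varphi=x^j$. Given $k$, the system is triangular. Therefore $\nu_v$ is the distribution of $D_v$, where $D_0$ has the distribution $\nu_0$. In particular, $\nu_v$ has compact support in $(0,\infty)$, locally uniformly in $v$.

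The same is true for $\rho_v$. If the support of $\nu_v$ lies in $[1/T,T]$, then (10) gives $L_rx^{\pm j}\le cj\big(x^{\pm j}+(2T)^j\big)$. Hence $\rho_v(x^{\pm j})\le(c')^j$ on bounded time intervals. By polynomial approximation, (12) extends to smooth test functions, which may also depend on $v$.

The remaining condition in (12a) is $k=\mathcal K(D)$, where $\mathcal K(D)=\beta\,\tau(D^{-2})^{-1/2}$. This functional is increasing in the operator order and homogeneous of degree one.

**Lemma 2 (Comparison).** *Let $(k,D)$ and $(\tilde k,\tilde D)$ satisfy (13). Suppose that $k\le\mathcal K(D)$ and $\tilde k\ge\mathcal K(\tilde D)$ for $v\ge v_0$, and that $D_{v_0}\le\tilde D_{v_0}$. Then $k\le\tilde k$ and $D\le\tilde D$ for $v\ge v_0$.*

*Proof.* Let $c>1$, and suppose there is a first time $v\ge v_0$ with $k(v)\ge c\tilde k(v)$. Restarting (13) at $v_0$ gives $c\tilde D_v-D_v\ge(c-1)Y_{v,v_0}\tilde D_{v_0}Y_{v,v_0}^*$, which is invertible. Thus $D_v\le c'\tilde D_v$ for some $c'<c$, and $k(v)\le c'\tilde k(v)$. This is a contradiction. Now let $c\downarrow1$ and use (13). □

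In particular, $\nu_v$, $k$, and $n$ are uniquely determined by $\nu_0$.

### 4.2 Solving the Equation along Characteristics

For a curve $\zeta(v)\ge0$, put $\chi_v(x)=x/(x+\zeta(v))$, $\ P=\nu_v(\chi_v)$, and $S=\nu_v\big(1/(x+\zeta)\big)$. The curve is a *characteristic* if

$$\zeta'=-k-P\zeta.\tag{14}$$

Every point $(v,\zeta)$ with $\zeta\ge0$ can be followed back to time $0$, because $0\le P\zeta\le\nu_v(x)$. Since $\chi[x,x,x']=-\zeta/\big((x+\zeta)^2(x'+\zeta)\big)$, along a characteristic one has

$$(\partial_v+L_0)\chi=\frac{x(k+P\zeta)+k\zeta-xP\zeta}{(x+\zeta)^2}=\frac k{x+\zeta}.\tag{15}$$

Together with $\zeta S=1-P$, this yields

$$P'=kS,\qquad S'=PS.\tag{16}$$

Note also that $P\le\|D_v\|\,S$.

Consider first (13) with a prescribed $k=\mathrm e^{gv}$, where $g>-1$. By (16), $(\ln kS)'=g+P$, and $kS-gP-P^2/2$ is constant along characteristics. Fix $\omega>0$ and take the characteristic that ends at $\zeta(v)=k(v)/\omega$, where $kS=\omega(1-P)$. As $P$ increases within $[0,1]$, the minimum of $kS$ along this curve is at most $1/v$.

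* If $g\ge0$, the minimum is attained at time $0$. Then $S(0)\le1/v$ and $P(0)\le\|D_0\|/v$, so the constant tends to $0$.
* If $g<0$ and $v$ is large, the curve must cross $P=-g$. Indeed, $P(0)\ge-g$ would put the minimum at time $0$ and force $P(0)\le\|D_0\|/v$. Likewise, $P(v)\le-g$ would put it at time $v$ and force $\omega(1+g)\le1/v$. The minimum is attained at the crossing, so the constant tends to $g^2/2$.

In both cases $P(v)$ converges to the unique root in $(\max(0,-g),1)$ of

$$\omega(1-P)=gP+\tfrac12P^2+\tfrac12\min(g,0)^2.\tag{17}$$

By (13), the operators $k(v)D_v^{-1}$ are uniformly bounded, and $P(v)=\tau\big(\omega(\omega+kD_v^{-1})^{-1}\big)$. So their distributions converge together with all moments. Expanding (17) in $1/\omega$ gives the first two moments of the limit:

$$m_1(g)=g+\tfrac12+\tfrac12\min(g,0)^2,\qquad m_2(g)=(g+1)\,m_1(g).\tag{18}$$

The function $m_2$ increases from $0$ to $\infty$, with $m_2(0)=1/2$. The condition $k=\mathcal K(D)$ asks for $m_2(g)=\beta^2$. From now on, $g$ denotes the solution of this equation:

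$$g=\frac{1-y}{2y}\ \text{ with }\ y=\frac{\eta_*^2+\eta_*\sqrt{\eta_*^2+8}}4\quad(\eta_*\le1),\qquad g=\eta_*^{-2/3}-1\quad(\eta_*\ge1).\tag{19}$$

Equivalently, $\eta_*^2=2y^2/(1+y)$ in the first case. For $\eta_*<1$, put $a=g+1$ and $R=y^{-1/2}$. Then (17) is solved by $1-P=\omega+a-\sqrt{(\omega+a)^2-R^2}$. The corresponding distribution is the scaled Marchenko–Pastur law

$$\mu(\mathrm db)=\frac{\sqrt{R^2-(b-a)^2}}{\pi b}\,\mathrm db\quad\text{on }J=[a-R,a+R]\subset(0,\infty).\tag{20}$$

**Lemma 3 (Asymptotic shape).** *The solution of (12a) satisfies $k(v)=\mathrm e^{gv+o(v)}$. If $\eta_*<1$, there is $\kappa(v)=c_\infty\mathrm e^{gv}$ with $k/\kappa\to1$. Moreover, the distribution $\mu_v$ of $b=\kappa(v)/x$ under $\nu_v$ converges to $\mu$, and its support eventually lies in any neighborhood of $J$.*

*Proof.* Let $\tilde g>g$ and $\tilde k=\mathrm e^{\tilde gv}$. By (18), $\tilde k\ge\mathcal K(\tilde D)$ from some time on. Multiplying $(\tilde k,\tilde D)$ by a large constant and using Lemma 2 gives $k\le c\,\mathrm e^{\tilde gv}$. The lower bound follows in the same way from $\tilde g\in(-1,g)$.

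Now let $\eta_*<1$. Take $k^\circ=\mathrm e^{gv}$, and let $(D_0^\circ)^{-1}$ have the distribution $\mu$. The constant $k^\circ S-gP-P^2/2$ then vanishes on every characteristic. Hence $k^\circ(D_v^\circ)^{-1}$ has the distribution $\mu$ at all times, and $k^\circ=\mathcal K(D^\circ)$.

Let $c_1(v)\le c_2(v)$ be the best constants in $c_1D_v^\circ\le D_v\le c_2D_v^\circ$. By Lemma 2, $c_1$ does not decrease and $c_2$ does not increase. On $[v,v+1]$, the functions $k-c_1(v)k^\circ$ and $c_2(v)k^\circ-k$ are nonnegative. One of them has an integral of at least $\frac12(c_2-c_1)k^\circ(v)$. By (13), one of the operators $D_{v+1}-c_1(v)D_{v+1}^\circ$ and $c_2(v)D_{v+1}^\circ-D_{v+1}$ is therefore at least $\delta(c_2-c_1)D_{v+1}^\circ$, with $\delta>0$ independent of $v$.

Thus $c_2-c_1$ shrinks by the factor $1-\delta$ per unit of time, and both constants tend to some $c_\infty>0$. It follows that $\|\kappa D_v^{-1}-k^\circ(D_v^\circ)^{-1}\|\to0$, which proves the remaining claims. □

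## 5 On the Approach to the Optimizer

### 5.1 Below the Critical Learning Rate

Let $\eta_*<1$. The covariance matrix $\mathbf C=n\mathbf B$ has the scale $n/\kappa$. By (12c), (18), and Lemma 3,

$$\frac n\kappa=\mathrm e^{-\gamma v+o(v)},\qquad\gamma=g+1-\alpha+(q-1)\Big(g+\frac12\Big)=\frac q{2y}+\frac12-\alpha.\tag{21}$$

Let $\tilde\rho_v$ be the image of $\rho_v$ under $x\mapsto b=\kappa(v)/x$. By (10b), Eq. (12b) becomes

$$\frac{\mathrm d}{\mathrm dv}\tilde\rho_v(\psi)=\tilde\rho_v(\mathcal L_v\psi)+r^2\frac n\kappa\,\mu_v(b\psi),\tag{22a}$$

$$\mathcal L_v\psi=b\left\{\Big(a-\frac k\kappa b\Big)\psi'-2r\frac k\kappa\psi+\int\psi[b,b,b']\,b'\mu_v(\mathrm db')\right\}.\tag{22b}$$

**Lemma 4 (The mean lives on the bulk of the spectrum).** *The support of $\tilde\rho_v$ eventually lies in any neighborhood of $J$.*

*Proof.* Put $V_v(b)=a-(k/\kappa)b+\int b'(b-b')^{-1}\mu_v(\mathrm db')$. In (10), bound $j-i$ by $j$, drop the term with $r$, and sum the geometric series. This gives $\mathcal L_vb^j\le jV_v(b)b^j$ to the right of the support of $\mu_v$, and $\mathcal L_vb^{-j}\le-jV_v(b)b^{-j}$ to its left. On both sides $V_v$ decreases in $b$. By Lemma 3 and (20), it converges to $-\sqrt{(b-a)^2-R^2}$ on the right of $J$ and to $+\sqrt{(b-a)^2-R^2}$ on the left.

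Fix $T>a+R$. There are $\delta>0$ and $v_1$ such that, for $v\ge v_1$ and all $b>0$,

$$\mathcal L_vb^j\le-\delta jb^j+cj^2T^j.$$

Insert this into (22a), integrate, take $j$th roots, and let $j\to\infty$. The upper end of the support of $\tilde\rho_v$ is then at most $\max(T,\mathrm e^{-\delta(v-v_1)}T_1)$, where $T_1$ bounds it at time $v_1$. The lower end is treated in the same way, with $b^{-j}$ and $0<T<a-R$. □

The limit of $\mathcal L_v$ has a simple structure, because $b\,\mu(\mathrm db)$ is a semicircle. Let $U_i$ be the Chebyshev polynomials of the second kind in the variable $x=(b-a)/R$. They satisfy

$$\frac1\pi\int_{-1}^1\frac{U_i(x)-U_i(x')}{x-x'}\sqrt{1-x'^2}\,\mathrm dx'=U_{i-1}(x),\qquad xU_i'-U_{i-1}'=iU_i.$$

Differentiating the first identity and using the second shows that the limit of (22b) is

$$\mathcal L_\infty=-b\,(\mathcal N+2r),\qquad\text{where }\mathcal NU_i=iU_i.\tag{23}$$

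Appendix B solves the eigenvalue problem of this operator. There is a function $\psi$, analytic near $J$ and strictly positive on $J$, with $\mathcal L_\infty\psi=-\ell\psi$. The eigenvalue is $\ell=gp$, where $p=p(y,r)$ is the smallest positive solution of

$$\boxed{\ \frac{{}_2F_1(1-p,\,2r;\,2r-p;\,y)}{\Gamma(2r-p)}=0.\ }\tag{24}$$

The left-hand side is understood as an entire function of $p$.

**Theorem 2 (Exact convergence rate).** *Consider the strategy (2) under (A1)–(A3) with $\eta<\eta_c$. Let $y$ be given by (19) and $p$ by (24). Then*

$$\boxed{\ \operatorname{Lim}\frac{\ln f(\boldsymbol m_t)}{ht}=-\min(\gamma,\ell),\qquad\gamma=\frac q{2y}+\frac12-\alpha,\qquad\ell=\frac{1-y}{2y}\,p(y,r),\ }\tag{25}$$

*and $\operatorname{Lim}\ (ht)^{-1}\ln\langle\mathbf Q\mathbf C_t\rangle=-\gamma$.*

*Proof.* By Lemmas 3 and 4, for large $v$ the function $\psi$ lies between two positive constants on the supports of $\mu_v$ and $\tilde\rho_v$. On these supports, $\mathcal L_v\psi+\ell\psi\to0$ uniformly. Hence $\Psi(v)=\tilde\rho_v(\psi)$ is within constant factors of $\rho_v(1)$, and (21) and (22a) give

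$$\Psi'=(-\ell+o(1))\,\Psi+\mathrm e^{-\gamma v+o(v)}.$$

Variation of constants yields $\Psi(v)=\mathrm e^{-\min(\gamma,\ell)v+o(v)}$. Since $\rho(1)=f(\boldsymbol m)$, Theorem 1 gives (25). The second claim follows from (21) and Lemma 3. □

### 5.2 At and Above the Critical Learning Rate

Characteristics also give a lower bound on the fitness. Let $j\ge2r$ be an integer. Convexity of the $j$th power gives $\chi^j[x,x,x']\ge j\chi(x)^{j-1}\chi[x,x,x']$. With (15), one obtains

$$(\partial_v+L_r)\chi^j\ge(j-2r)\,\frac{k\chi^{j-1}}{x+\zeta}\ge0.$$

By (12b), $\rho_v(\chi_v^j)$ does not decrease. Thus, as long as a characteristic remains nonnegative,

$$\rho_v(1)\ge\rho_0(\chi_0^j)\ge K^{-1}\big(1+K\zeta(0)\big)^{-j}.\tag{26}$$

**Theorem 3 (Stagnation and loss of search directions).** *Consider the strategy (2) under (A1)–(A3).*

*(a) Let $\eta=\eta_c$ and $\delta>0$. For each sufficiently large fixed $v$, one has $f(\boldsymbol m_{\lfloor v/h\rfloor})\ge\mathrm e^{-\delta v}$ with probability tending to one.*

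*(b) Let $\eta_*>1$. There is $f_*>0$ such that, for every fixed $v$, one has $f(\boldsymbol m_{\lfloor v/h\rfloor})\ge f_*$ with probability tending to one. For $0<\delta<1-\eta_*^{-2/3}$, let $\Phi_t$ be the fraction of eigenvalues of $\mathbf Q\mathbf C_t$ that are smaller than $\mathrm e^{-\delta ht}$ times their root mean square. Then*

$$\boxed{\ \operatorname{Lim}\Phi_t=1-\Big(\frac{\eta_c}\eta\Big)^{2/3}-\delta.\ }\tag{27}$$

*Proof.* (a) By Lemma 3, $k=\mathrm e^{o(v)}$. Hence also $\nu_v(x)=\nu_0(x)+\int_0^vk=\mathrm e^{o(v)}$. For the characteristic ending at $\zeta(v)=0$, Eq. (14) gives $\zeta(0)\le\int_0^v\big(k+\nu_{v'}(x)\big)\mathrm dv'=\mathrm e^{o(v)}$. Now use (26).

(b) Put $P_\delta=-g-\delta>0$, and take the characteristic ending at $\zeta(v)=k(v)\mathrm e^{\delta v}$. We show that $P(v)\to P_\delta$ as $v\to\infty$. By (16), $\ln S$ is convex with slope $P$. At the two ends,

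$$S(0)\le K,\qquad\ln S(v)=\ln(1-P(v))+P_\delta v+o(v).$$

Since $P(v)$ is at least the slope of the chord, $\liminf P(v)\ge P_\delta$.

The chord also bounds $\ln S(v')$ from above by $\ln K+(P_\delta+o(1))v'$. With Lemma 3, this gives $P'(v')=kS\le c\,\mathrm e^{-\delta v'/2}$, uniformly for large $v$. For $0<\delta'<P_\delta/3$, there is therefore a time $v_0$, independent of $v$, with $P(v)-P(v_0)\le\delta'$. For large $v$ it follows that $P(v_0)\ge\delta'$ and $S(v_0)\ge\delta'/\|D_{v_0}\|$. Convexity gives

$$P(v_0)(v-v_0)\le\ln S(v)-\ln S(v_0)\le P_\delta v+o(v).$$

Hence $\limsup P(v)\le P_\delta+\delta'$, and $P(v)\to P_\delta$.

The fraction in (27) corresponds to the event $x>k(v)\mathrm e^{\delta v}/\beta$. Up to $o(1)$, its indicator lies between the functions $\chi_v$ belonging to $\delta+\delta'$ and $\delta-\delta'$. Letting $\delta'\downarrow0$ proves (27), by (19) and Theorem 1.

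Finally, $\zeta(0)\le1/S(0)\le\mathrm e^{v_0}/S(v_0)$ is bounded independently of $v$. So (26) gives one positive lower bound that holds at all times. □

### 5.3 Discussion

**The convergence threshold.** For $q\ge1$ and $\alpha\le1$, both exponents in (25) are positive. In the sense of the double limit, the strategy then converges linearly if and only if $\eta<\eta_c$. No fixed choice of $r$, $q$, or $\Lambda$ repairs a larger $\eta$. By (27), the collapsing eigenvalues have uniformly distributed exponents, as in the random matrix products of Newman (1986).

**Recovering the flow.** As $\eta_*\to0$, one has $y\simeq\eta_*/\sqrt2$. By (28) below, the two exponents per generation become

$$h\gamma\simeq q\,\eta c_w\sqrt{2/N},\qquad h\ell\simeq2r\,\eta c_w\sqrt{2/N}.$$

For $r=q=c_w=1$, these are Beyer's exponents of $\mathbf C$ and of $f(\boldsymbol m)$. The sampled strategy takes the smaller one, because its mean carries noise proportional to $\mathbf C^{1/2}$.

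**Different learning rates.** If $\mathbf C$ were exactly proportional to $\mathbf Q^{-1}$, with the same average value of $b$, selection would contract $f(\boldsymbol m)$ with the exponent $r/y$. The ratio $y\ell/r$ thus measures the cost of the fluctuating shape. Appendix B shows that

$$(1-\sqrt y)^2\le\frac{y\ell}r\le1,\qquad\lim_{r\to\infty}\frac{y\ell}r=(1-\sqrt y)^2.\tag{28}$$

A fast mean is limited by the smallest eigenvalue, as Beyer and Melkozerov (2014) found for a fixed shape. A slower mean benefits from the turning of the eigenvectors. For $r=1/2$, Eq. (24) gives $p=1$, and the ratio is $1-y$. For $r=1$, it gives the unique root $p\in(1,2)$ of

$$\sum_{i\ge1}\frac{i\,y^{i-1}}{i-p}=0.\tag{29}$$

**The parameterization.** Let $r=q=1$. For $\alpha=1$ one has $\gamma=g<\ell$, so the mean follows the shrinking distribution for all $\eta<\eta_c$. The rate per generation is

$$h\gamma=\frac{4y(1-y)}{1+y}\,\frac{c_w^2}{sN^2}.$$

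Its largest value is $4(3-2\sqrt2)\,c_w^2/(sN^2)\approx0.69\,c_w^2/(sN^2)$, attained at $\eta\approx0.49\,\eta_c$.

For xNES, numerical evaluation of (29) gives $\gamma=\ell$ at $\eta\approx0.43\,\eta_c$, with the rate $1.04\,c_w^2/(sN^2)$. Thus two updates with the same IGO flow differ at leading order. Whenever $\ell<\gamma$, the distribution shrinks faster than the mean can follow, although its shape remains well conditioned.

**The square root law.** For $r=1$ one has $\ell<2g$. Together with $c_w^2\le\lambda s$, this gives

$$h\min(\gamma,\ell)<\frac{8y(1-y)}{1+y}\,\frac\lambda{N^2}\le8(3-2\sqrt2)\,\frac\lambda{N^2}.\tag{30}$$

Reducing $f(\boldsymbol m)$ by the factor $\mathrm e$ therefore takes more than $0.72N^2$ function evaluations. This holds for all weights, parameterizations, and values of $\eta_*$ admitted by (A1)–(A3). The bound is compatible with a time constant of order $\sqrt N$ generations only when $\lambda$ reaches the order $N^{3/2}$.

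## 6 Conclusions

On the high-dimensional ellipsoid model, with comparable learning rates, the sampled natural gradient method can be solved much like its flow. Population size and weights enter only through $c_w$ and $s$, and the parameterization only through $\alpha$. Below $\eta_c$, the convergence rate results from a competition between two exponents. The first describes the shrinking of the distribution. The second describes how fast the mean can move under a fluctuating covariance matrix. Above $\eta_c$, the search degenerates in an explicit fraction of the directions.

The results have three limitations. First, $N\to\infty$ is taken before the long-time limit, so they do not give the almost sure rate in a fixed dimension. This matters when $\ell<\gamma$, since the Mahalanobis distance of the mean then grows and eventually leaves the regime considered. Second, the initial state must satisfy (A3). Third, the default settings of xNES and the CMA-ES use a mean learning rate of one, which (A2) excludes, and the CMA-ES also uses evolution paths. Equation (28) suggests that the lower edge of the spectrum governs the rate when $r$ grows with $N$. A proof would need control of the extreme eigenvalues, and this remains open here.

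## A Derivation of Eq. (7)

Let $\phi(\omega)=\mathrm E[\mathrm e^{\mathrm i\omega F}]$ and $\mathbf T=2\mathrm i\omega\mathbf B(\mathbf I-2\mathrm i\omega\mathbf B)^{-1}$. Completing the square in the Gaussian integral gives

$$\mathrm E[\mathrm e^{\mathrm i\omega F}\boldsymbol\xi]=\phi\,\mathbf T\boldsymbol u,\qquad\mathrm E[\mathrm e^{\mathrm i\omega F}(\boldsymbol\xi\boldsymbol\xi^{\mathrm T}-\mathbf I)]=\phi\,(\mathbf T+\mathbf T\boldsymbol u\boldsymbol u^{\mathrm T}\mathbf T).$$

Since $\|\mathbf T\|\le2|\omega|\|\mathbf B\|$ and $\|\mathbf T-2\mathrm i\omega\mathbf B\|\le4\omega^2\|\mathbf B\|^2$, one has, in operator norm,

$$\mathrm E[\mathrm e^{\mathrm i\omega F}\mathbf Y]=\phi\,\big(2\mathrm i\omega\tilde{\mathbf B}+O_\prec(\omega^2)\big).$$

Next, $F-\bar F=\operatorname{Tr}[\tilde{\mathbf B}\mathbf Y]$ and $\sigma^2=2\operatorname{Tr}\tilde{\mathbf B}^2$. Hence

$$\mathrm E[\mathrm e^{\mathrm i\omega F}(F-\bar F)]=\phi\,\big(\mathrm i\omega\sigma^2+O_\prec(N\omega^2)\big).$$

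The linear terms cancel in $\mathbf R$, so $\|\mathrm E[\mathrm e^{\mathrm i\omega F}\mathbf R(F)]\|\prec\omega^2|\phi(\omega)|$. In a good state,

$$|\phi(\omega)|\le|\det(\mathbf I-2\mathrm i\omega\mathbf B)|^{-1/2}\le(1+4\omega^2N^{-2\varepsilon})^{-N/4}.$$

Let $p_F$ be the density of $F$. Fourier inversion gives $\|\mathbf R(x)\|\,p_F(x)\prec N^{-3/2}$, uniformly in $x$. The integral of this function over $|x-\bar F|\le\sigma N^\varepsilon$ is $\prec1/N$. The complementary event has probability smaller than any power of $N$, since $F$ is a Gaussian polynomial of degree two. The $L^2$ norm of $\|\mathbf R(F)\|$ is polynomially bounded, so the Cauchy–Schwarz inequality completes the proof of (7).

## B Derivation of Eqs. (24) and (28)

Let $(\cdot,\cdot)$ be the inner product of the semicircle measure $b\,\mu(\mathrm db)$. The $U_i$ form an orthogonal basis with equal norms. The equation $\mathcal L_\infty\psi=-\ell\psi$ says that $1/\ell$ is an eigenvalue of $\psi\mapsto(\mathcal N+2r)^{-1}(\psi/b)$. This operator is compact, self-adjoint, and positive definite on $L^2(\mu)$. The smallest $\ell$ is therefore

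$$\ell=\min_\psi\frac{(\psi,(\mathcal N+2r)\psi)}{(\psi,\psi/b)}.\tag{31}$$

**Positivity.** Write $(\mathcal N+2r)^{-1}=\int_0^1x^{2r-1}x^{\mathcal N}\mathrm dx$. With respect to the normalized semicircle, $x^{\mathcal N}$ has the free Mehler kernel (Bożejko et al., 1997):

$$\sum_ix^iU_i(\cos\vartheta)U_i(\cos\vartheta')=\frac{1-x^2}{\prod_\pm\big(1-2x\cos(\vartheta\pm\vartheta')+x^2\big)}\ge\frac{1-x^2}{(1+x)^4}.$$

So the compact operator preserves positivity, and its largest eigenvalue has a nonnegative eigenfunction $\psi$. The lower bound on the kernel shows that $\psi$ is bounded away from zero on $J$.

**The eigenvalue.** Write $(\mathcal N+2r)\psi=\sum_{i\ge0}(-R)^{-i}H_iU_i$ and $\ell=gp$. Since $bU_i=aU_i+\frac R2(U_{i+1}+U_{i-1})$, the eigenvalue equation becomes

$$(1+y)H_i-H_{i-1}-yH_{i+1}=\frac{p(1-y)}{i+2r}\,H_i\quad(i\ge0),\tag{32}$$

with the boundary condition $H_{-1}=0$. This is a recurrence of the associated Meixner type (Ismail et al., 1988). For $p<0$ and $i\ge-1$, put

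$$\begin{aligned}H_i&=\frac1{\Gamma(-p)}\int_0^1x^{i+2r}(1-x)^{-p-1}(1-yx)^{p-1}\mathrm dx\\&=\frac{\Gamma(i+2r+1)}{\Gamma(i+2r+1-p)}\ {}_2F_1(1-p,\,i+2r+1;\,i+2r+1-p;\,y).\end{aligned}$$

The left-hand side of (32) then equals

$$-\frac1{\Gamma(-p)}\int_0^1x^{i+2r-1}(1-x)^{-p}(1-yx)^p\,\mathrm dx,$$

and one integration by parts turns this into the right-hand side. The second expression for $H_i$ is entire in $p$, so it solves (32) for all $p$.

As $i\to\infty$, one has $H_i\sim i^p(1-y)^{p-1}$. Thus $R^{-i}H_i$ is a nontrivial square-summable solution. The Wronskian of two solutions of the symmetric recurrence for $(-R)^{-i}H_i$ is constant, so this solution is unique up to a factor. Hence $gp$ is an eigenvalue exactly when $H_{-1}=0$, which is (24). The coefficients of $\psi$ decay exponentially, so $\psi$ is analytic near $J$.

For $r=1/2$, the left-hand side of (24) equals $1/\big((1-y)\Gamma(1-p)\big)$, which gives $p=1$. For $r=1$, it equals the series in (29) divided by $\Gamma(1-p)$. This quotient is positive for $0<p\le1$, and the series increases from $-\infty$ to $\infty$ on $(1,2)$.

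**Bounds.** The choice $\psi=1$ in (31) gives $\ell\le2r\,m_1(g)=r/y$. Since $\mathcal N\ge0$ and $b\ge a-R=(1-\sqrt y)^2/(2y)$, one also has $\ell\ge(r/y)(1-\sqrt y)^2$. Finally, insert into (31) a fixed polynomial concentrated near $a-R$ and let $r\to\infty$. This shows that the lower bound is asymptotically attained, and proves (28).
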